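# Minimum gradient-jump solution in teacher-student setting: specialization of student networks of any depth

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An over-parameterized network can fit a finite training set in many ways, and the regularizer decides which fit is returned. The *teacher-student* setting gives a sharp test of this choice. The labels come from a fixed network, and one asks whether the selected student *specializes*, reproducing the teacher exactly.

Song and Lee [2022] studied this question for one-hidden-layer ReLU networks with inputs in $\mathbb R^2$. They showed that the minimum-norm student equals the teacher once every *sector* (linear region) of the teacher contains three training inputs. Their proof bounds the weight norm from below by $\kappa(f)$, the total size of the jumps of $\nabla f$. This quantity makes no reference to an architecture, which suggests a question. **Does $\kappa$ alone single out the teacher, among ReLU networks of every width and depth?**

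We answer this for every teacher and every input dimension $d$. For $d=2$ the answer is yes, and for $d\ge4$ it is no unless the teacher is linear. These two cases are quick. Our results concern $d=3$, where the answer depends on the teacher.

- Some finite training set makes the teacher the unique minimizer of $\kappa$ if and only if its convex and concave creases meet only by crossing at right angles (Theorem 5.2). Any other teacher fails to be a minimizer for every finite training set. For one hidden layer, the condition says that neurons with opposite output signs are orthogonal.
- For convex teachers, an absolute constant number of suitably spread inputs per sector is enough, however many and however thin the sectors are. The expected number of random inputs needed is within an absolute constant factor of the expected number needed to visit every sector once (Theorem 6.1).

## 2 Related Works

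Specialization goes back to Saad and Solla [1995]. Akiyama and Suzuki [2021] proved recovery under norm regularization for orthogonal teachers with positive output weights. Wang et al. [2022] gave isometry conditions for exact recovery of planted neurons. In these works, as in [Song and Lee, 2022], the student has one hidden layer. Our students may be arbitrary piecewise linear functions.

The flat analogue of $\kappa$ is the Hessian–Schatten total variation of Aziznejad et al. [2021]. Its minimizers in one variable were described by Debarre et al. [2020]. The closest work in several variables is by Ambrosio et al. [2022, 2023]. They proved that piecewise linear functions are dense in energy, characterized the piecewise linear extreme points of the unit ball, and showed that other extreme points exist. They also proved that point interpolation has minimizers in two variables, which corresponds to our $d=3$, and degenerates in more variables. These results do not say when a given function is the minimizer for its own samples. To our knowledge, neither a criterion nor a sample bound was known beyond one variable.

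Two ideas come from mechanics. First, the creases of a piecewise linear function of two variables form a self-stressed truss, and Michell [1904] found that tension and compression members of a lightest truss run orthogonally; see also [Bouchitté et al., 2008]. This rule has exceptions [Rozvany, 1997], so we prove the necessity of right angles by an explicit perturbation. Figueroa et al. [2012] used a perturbation in a similar spirit to exclude corners of optimal finite trusses. Second, our certificate plays the role of a moment field in the plastic theory of plates [Johansen, 1962]. The main work here is to show that right angles are sufficient, with finitely many samples and with uniqueness.

## 3 Problem Settings

Let $\mathrm{PL}_d$ be the set of continuous functions on $\mathbb R^d$ that are linear on each cone of some finite polyhedral fan. These are the functions computed by bias-free ReLU networks of arbitrary width and depth (cf. [Arora et al., 2018]). They are positively homogeneous, so we view them as functions on $\mathbb S^{d-1}$.

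When a facet of the fan is crossed in the direction of its unit normal $\nu$, the gradient of $f$ changes by $j\nu$. The number $j$ does not depend on the orientation of $\nu$. If $j\neq0$, we call the intersection $\gamma$ of the facet with the sphere a *crease*, *positive* or *negative* according to the sign of $j$. Define
$$\kappa(f)=\sum_\gamma |j(\gamma)|\,\mathrm{vol}_{d-2}(\gamma).\tag{1}$$
For $d=2$ this is the function $\kappa$ of Song and Lee [2022].

Given a teacher $f^*\in\mathrm{PL}_d$ and a finite set $X\subset\mathbb S^{d-1}$, the students with zero training loss are
$$\mathcal F(X)=\{f\in\mathrm{PL}_d: f=f^*\text{ on }X\}.$$

**Definition 3.1.** *The set $X$* identifies *$f^*$ if $\kappa(f)>\kappa(f^*)$ for every $f\in\mathcal F(X)$ other than $f^*$.*

Adding inputs preserves this property. It also implies recovery by the minimum-norm student. A one-hidden-layer network $f=\sum_i a_i\sigma(\langle b_i,x\rangle)$, with ReLU $\sigma$ and parameter $\theta$, satisfies
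$$\kappa(f)\le|\mathbb S^{d-2}|\sum_i\|a_ib_i\|\le\tfrac12|\mathbb S^{d-2}|\,\|\theta\|^2 .$$
Equality holds when the $b_i$ are pairwise non-parallel and $|a_i|=\|b_i\|$. Hence, if $X$ identifies such a teacher, every minimum-norm one-hidden-layer student of at least the teacher's width computes $f^*$.

## 4 Warm up: input dimensions other than three

In the plane, the polygon argument of Song and Lee [2022] extends to all depths. We give a short version of it.

**Proposition 4.1.** *Let $f^*\in\mathrm{PL}_2$. Cut the plane along one or more lines through the origin into finitely many sectors on which $f^*$ is linear. If $X$ has three points in the interior of each sector, then $X$ identifies $f^*$.*

*Proof:* Number the sectors $S_k$ cyclically and let $V_k$ be the teacher's gradient on $S_k$. Write $V_{k+1}-V_k=\|V_{k+1}-V_k\|\nu_k$, where $\nu_k$ is a unit normal to the line separating the two sectors. Let $f\in\mathcal F(X)$ and $e=f-f^*$.

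We claim that for each $w\ne0$ there is a point inside $S_k$ where $e$ is differentiable and $\langle\nabla e,w\rangle\ge0$. Otherwise $e$ strictly decreases along every segment of direction $w$ in $S_k$. But $e$ vanishes on three rays. Either one ray is parallel to $w$, or two lie on the same side of $\mathbb Rw$. In both cases some segment of direction $w$ has two zeros of $e$ as endpoints, a contradiction.

Choose such a point $z_k$ for $w=\nu_{k-1}-\nu_k$, taking any point of differentiability if $w=0$. Put $W_k=\nabla f(z_k)$. Then
$$\kappa(f)\ge\sum_k\langle W_{k+1}-W_k,\nu_k\rangle=\sum_k\langle W_k,\nu_{k-1}-\nu_k\rangle\ge\sum_k\langle V_k,\nu_{k-1}-\nu_k\rangle=\kappa(f^*).$$
Equality forces every jump of $\nabla f$ between $z_k$ and $z_{k+1}$ to be parallel to $\nu_k$, and hence to lie on a cutting line. Then $f$ is linear on each sector, so $f=f^*$. □

In high dimension, point values cost nothing. The following scaling observation is due to Ambrosio et al. [2023].

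**Proposition 4.2.** *If $d\ge4$, then $\inf_{\mathcal F(X)}\kappa=0$ for every finite $X$. In particular, no nonlinear teacher is a minimizer.*

*Proof:* A piecewise linear spike of fixed height and radius $r$ has jumps of size $O(1/r)$ on creases of volume $O(r^{d-2})$. Fit each label with its own spike and let $r\to0$. □

## 5 Main result: identifiable teachers in dimension three

From now on $d=3$, so creases are arcs of great circles.

**Definition 5.1.** *A function in $\mathrm{PL}_3$ is* right-angled *if, near every point $v$ where a positive and a negative crease meet, its creases consist of one positive arc and one negative arc that pass through $v$ perpendicularly.*

**Theorem 5.2.** *For $f^*\in\mathrm{PL}_3$ the following are equivalent.*

1. *For some finite $X$, the teacher $f^*$ minimizes $\kappa$ over $\mathcal F(X)$.*
2. *The teacher $f^*$ is right-angled.*
3. *Some finite $X$ identifies $f^*$.*

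**Proof Strategy: One-Sided Curvature.** The implication $3\Rightarrow1$ is trivial. For $1\Rightarrow2$, we lower $\kappa$ by a local change at any acute angle between creases of opposite sign. For $2\Rightarrow3$, we construct a smooth certificate which, on each small triangle away from the crossings, penalizes curvature of at least one sign. We then show that four samples in a triangle make curvature of one sign enough to control the error.

**Notation.** Let $g$ be the metric of $\mathbb S^2$, and write $M:N=\operatorname{tr}(MN)$. The distribution $Hf=\nabla^2_{\mathbb S^2}f+fg$ is the Hessian of the homogeneous function $f$, restricted to tangent planes. For $f\in\mathrm{PL}_3$ it is the measure $j\,\nu\otimes\nu\,ds$ on the creases. Splitting it into positive semidefinite parts, $Hf=H_+f-H_-f$, gives
$$\kappa(f)=\int\operatorname{tr}H_+f+\int\operatorname{tr}H_-f.\tag{2}$$

The *chart at $v$* is obtained by rotating $v$ to $(0,0,1)$ and writing $x=(u,1)/\rho$, where $u\in\mathbb R^2$ and $\rho=\sqrt{1+|u|^2}$. It maps great circles to lines and preserves angles at $v$. Put $F(u)=f(u,1)$. Homogeneity gives $Hf(\partial_ix,\partial_kx)=\rho^{-1}\partial_{ik}F$. The area element is $\rho^{-3}du$, and the inverse metric is $\rho^2(I+uu^\top)$. We represent a symmetric tensor field $M$ by the matrix $A=\rho^{-4}(M^{ik})$, so that
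$$f\,dx=\rho^{-4}F\,du,\qquad M:Hf=A:D^2F,\qquad g\text{ is represented by }G=\frac{I+uu^\top}{\rho^2}.\tag{3}$$
Thus a crease of $F$ with Euclidean unit normal $n$ and jump $J$ contributes $\int|J|\,n^\top Gn\,ds$ to $\kappa$. Note that $\frac12I\preceq G\preceq I$ for $|u|\le1$.

### Right angles are necessary

**Lemma 5.3.** *If a positive and a negative crease of $f^*$ leave a point $v$ at an acute angle, then $f^*$ does not minimize $\kappa$ over $\mathcal F(X)$ for any finite $X$.*

*Proof:* Work in the chart at $v$. Let $t_+,t_-$ be the unit directions of the two creases, and put $c=\langle t_+,t_-\rangle\in(0,1)$ and $s=\sqrt{1-c^2}$. Fix $\varepsilon\in(0,c)$. On the wedge $W=\{\xi t_++\eta t_-:\xi,\eta\ge0\}$ define
$$\varphi=(1-\xi-\eta/\varepsilon)_+-(1-\xi/\varepsilon-\eta)_+ .$$
This function is odd under reflection in the bisector of $W$. On the side $\eta=0$ it equals $\tau(\xi)=(1-\xi)_+-(1-\xi/\varepsilon)_+$, a nonnegative tent on $[0,1]$ with its peak at $\varepsilon$.

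Let $n=(t_--ct_+)/s$ be the inward unit normal of that side, and let $L$ be large. On the thin triangle
$$\{\xi t_+-yn:\ 0\le\xi\le1,\ 0\le y\le\tau(\xi)/L\}$$
set $\varphi=\tau(\xi)-Ly$. Extend $\varphi$ oddly to the mirror triangle, and by zero elsewhere. The result is continuous, piecewise affine and compactly supported, and $\varphi(0)=0$.

Let $J$ denote the jump of $\nabla\varphi$, and set
$$D=\int_{[0,t_+]}J-\int_{[0,t_-]}J+\int_{\text{other creases of }\varphi}|J|.$$
By symmetry, $D/2$ is the sum of three terms.

- *The segment $[0,t_+]$.* Here $J=\partial_n\varphi|_W-L$, and in $W$ we have $\partial_n\xi=-c/s$ and $\partial_n\eta=1/s$. The contribution is
$$\frac{c-1/\varepsilon}{s}-\varepsilon\,\frac{c/\varepsilon-1}{s}-L=\frac{\varepsilon-1/\varepsilon}{s}-L.$$
- *The thin triangle.* Its two outer sides contribute $\int_0^1(L+\tau'^2/L)\,d\xi$. Its inner crease at $\xi=\varepsilon$ contributes $(1-\varepsilon)/(\varepsilon L)$. The total is $L+O(1/L)$.
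- *The chord from $t_+$ to $\varepsilon t_-$.* Its length is $\ell=\|t_+-\varepsilon t_-\|$ and its jump is $\ell/(\varepsilon s)$. It contributes $(1/\varepsilon+\varepsilon-2c)/s$.

Therefore
$$D=\frac{4(\varepsilon-c)}s+O(1/L).\tag{4}$$
Fix $L$ so that $D<0$.

Let $\Phi_r\in\mathrm{PL}_3$ equal $\varphi(u/r)$ in the chart and zero outside it. For small $r$, its support contains no point of $X$ except possibly $v$, so $\Phi_r$ vanishes on $X$. Also, the segments $[0,rt_\pm]$ lie in the two creases of $f^*$. For small $\lambda>0$, adding $\lambda\Phi_r$ does not change the signs of the jumps on these segments. On all other creases we use the triangle inequality. Jump times length is invariant under the rescaling, and $G\to I$ on the support as $r\to0$. Hence, for $\lambda$ small depending on $r$,
$$\kappa(f^*+\lambda\Phi_r)-\kappa(f^*)\le\lambda\,(D+o_{r\to0}(1))<0.\qquad\square$$

*Proof of $1\Rightarrow2$:* Let the creases leave a point $v$ in unit directions $t_i$, with jumps $j_i$. The gradient returns to its initial value after a circuit of $v$, so
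$$\sum_i j_it_i=0.\tag{5}$$
Suppose both signs occur, and put $w=\sum_{j_i>0}j_it_i=\sum_{j_k<0}|j_k|t_k$. By Lemma 5.3, every term of
$$\|w\|^2=\sum_{j_i>0>j_k}j_i|j_k|\langle t_i,t_k\rangle$$
is nonpositive. So $w=0$, and each positive direction is perpendicular to each negative direction. The positive directions thus lie on one line and the negative ones on the perpendicular line. Since $w=0$, both halves of each line occur. □

### Right angles are sufficient

A convex function that vanishes at the vertices of a triangle and at one interior point vanishes on the whole triangle. The next lemma is a quantitative form of this fact. Its constant does not depend on the shape of the triangle.

**Lemma 5.4.** *Let $K\subset\mathbb R^2$ be compact and convex, and let $T\subset K$ be a triangle with vertices $p_1,p_2,p_3$. Let $p_0\in T$ have all barycentric coordinates at least $1/4$, and assume $K\subset p_0+5(T-p_0)$. Let $E$ be continuous on $K$ and vanish at $p_0,\dots,p_3$. If $D^2E\succeq-Q$ in $\operatorname{int}K$ for a positive semidefinite matrix measure $Q$, then*
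$$\int_TE_++\int_KE_-\le C_0\,(\operatorname{diam}K)^2\operatorname{tr}Q(\operatorname{int}K),$$
*where $C_0$ is an absolute constant and $E_\pm=\max(\pm E,0)$.*

*Proof:* Write $T$ as the affine image of an equilateral triangle of height $1$. The linear part $B$ of this map has $\|B\|\le\operatorname{diam}T$. Pulling back divides the left side by $|\det B|$, and multiplies the mass of $Q$ by at most $\|B\|^2/|\det B|$. So we may assume that $T$ is this equilateral triangle, and then $1\le\operatorname{diam}K\le6$.

We may also assume that $E$ is smooth. Indeed, fine mollifications of $E(p_0+\lambda(u-p_0))$ converge uniformly to $E$ on $K$ as $\lambda\uparrow1$, and satisfy the Hessian bound with no larger mass. Adding polynomials of bounded degree whose coefficients tend to zero restores the four zeros.

Let $w(u)$ be the negative part of the least eigenvalue of $D^2E(u)$, and put $\mu=\int_Kw$. It suffices to bound both integrals by $C\mu$, where $C$ denotes absolute constants.

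For $p\in\{p_0,\dots,p_3\}$ and $u\in K\setminus\{p\}$, let $m_p(u)$ be the integral of $|z-p|\,w(z)$ over the part in $K$ of the ray from $p$ through $u$. Polar coordinates give $\int_Km_p\le C\mu$. A smooth $\psi$ with $\psi(0)=0$ satisfies, for $0<\lambda<1$,
$$\psi(\lambda r)-\lambda\psi(r)=-\int_0^r\min\{(1-\lambda)t,\lambda(r-t)\}\,\psi''(t)\,dt.$$
The kernel lies between $0$ and $t$. Applying this along rays from $p$ gives
$$E(p+\lambda(u-p))\le\lambda E(u)+m_p(u).\tag{6}$$

*Positive part.* The three triangles $T_i=p_i+\frac23(T-p_i)$ cover $T$, since every point has a barycentric coordinate of at least $1/3$. By (6) with $\lambda=2/3$ and a change of variables, $\int_{T_i}E_+\le\frac8{27}\int_TE_++C\mu$. Summing over $i$,
$$\int_TE_+\le\frac89\int_TE_++C\mu.$$
Thus $\int_TE_+\le C\mu$.

*Negative part.* The disc $\mathcal B$ of radius $1/4$ about $p_0$ lies in $T$. In polar coordinates about $p_0$, the angular diagonal entry of $D^2E$ is $E_r/r+E_{\theta\theta}/r^2$, and it is at least $-w$. Since $E(p_0)=0$, integrating over the disc of radius $r\le1/4$ gives $\int_0^{2\pi}E(r,\theta)\,d\theta\ge-\mu$. Hence $\int_{\mathcal B}E\ge-C\mu$, and
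$$\int_{\mathcal B}E_-\le\int_{\mathcal B}E_++C\mu\le C\mu.$$
Finally take $\lambda=1/24$, so that $p_0+\lambda(K-p_0)\subset\mathcal B$. By (6),
$$\lambda E_-(u)\le E_-(p_0+\lambda(u-p_0))+m_{p_0}(u).$$
Integrating over $K$ finishes the proof. □

By (3), the lemma transfers to the sphere. Suppose that $K$, $T$ and four zeros of $e$ satisfy its geometric hypotheses inside a disc $|u|\le\delta\le1$ of some chart. If $He\succeq-Q$ in $\operatorname{int}K$ with $Q\succeq0$, then
$$\int_Te_++\int_Ke_-\le C_1\delta^2\operatorname{tr}Q(\operatorname{int}K),\qquad C_1=8C_0.\tag{7}$$

Next we build the certificate. Let $\Gamma_+$ and $\Gamma_-$ be the unions of the closed positive and negative creases of $f^*$, and let $V=\Gamma_+\cap\Gamma_-$. The set $V$ is finite.

**Lemma 5.5.** *If $f^*$ is right-angled, there are a smooth symmetric tensor field $M$ on $\mathbb S^2$ and an open set $U\supset V$ such that:*

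1. *$-g\preceq M\preceq g$, and $M(\nu,\nu)=\operatorname{sign}j$ on every crease of $f^*$;*
2. *at each point outside $V$, at least one of $g+M$ and $g-M$ is positive definite;*
3. *both are positive definite on $U\setminus(\Gamma_+\cup\Gamma_-)$, and $\omega:=\operatorname{div}\operatorname{div}M+\operatorname{tr}M$ vanishes on $U$.*

*Proof:* For $v\in V$, rotate the chart at $v$ so that the positive crease lies on $u_1=0$ and the negative crease on $u_2=0$. Put $\alpha=(1+u_2^2)^{-1}$ and $\beta=(1+u_1^2)^{-1}$. Let $M_v$ be the field represented by
$$A=\operatorname{diag}(\alpha-u_1^2,\ -\beta+u_2^2).$$
With $z=(u_1u_2,\,1+u_2^2)^\top$ and $\tilde z=(1+u_1^2,\,u_1u_2)^\top$, direct expansion gives
$$G-A=\frac{\alpha}{\rho^2}zz^\top+\operatorname{diag}(u_1^2,\ \beta-u_2^2),\qquad G+A=\frac\beta{\rho^2}\tilde z\tilde z^\top+\operatorname{diag}(\alpha-u_1^2,\ u_2^2).\tag{8}$$
For $|u|<1/2$ both matrices are positive semidefinite. The first is definite if $u_1\ne0$, and its $(1,1)$ entry vanishes if $u_1=0$. The second is definite if $u_2\ne0$, and its $(2,2)$ entry vanishes if $u_2=0$. Moreover,
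$$\partial_{11}A_{11}+\partial_{22}A_{22}=-2+2=0.$$
The operator $\operatorname{div}\operatorname{div}+\operatorname{tr}$ is the adjoint of $H$, so by (3) it annihilates $M_v$.

Choose disjoint open discs $U_v\subset\{|u|<1/2\}$ about the points of $V$, each meeting only the two arcs through $v$. Let $\chi_+,\chi_-,\chi_v$ be a smooth partition of unity subordinate to the cover by $\mathbb S^2\setminus\Gamma_-$, $\mathbb S^2\setminus\Gamma_+$ and the $U_v$, respectively. Set
$$M=\chi_+g-\chi_-g+\sum_{v\in V}\chi_vM_v.$$
Property 1 holds for each field on its own open set and is preserved by convex combinations. Where $\chi_\pm>0$ we have $g\pm M\succeq2\chi_\pm g$. Everywhere else $M$ equals some $M_v$, so (8) gives property 2. Finally, $M=M_v$ in a neighborhood of each $v$, which gives property 3. □

*Proof of $2\Rightarrow3$:* For a student $f$, define the nonnegative measure
$$s_f=(g-M):H_+f+(g+M):H_-f.$$
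By (2) and integration by parts, $\kappa(f)=s_f(\mathbb S^2)+\int\omega f$. Property 1 gives $s_{f^*}=0$. So with $e=f-f^*$,
$$\kappa(f)-\kappa(f^*)=s_f(\mathbb S^2)+\int\omega e.\tag{9}$$

Triangulate the sphere by geodesic triangles whose interiors avoid $\Gamma_+\cup\Gamma_-$. View each triangle in the chart at one of its vertices, and make the triangulation so fine that each lies in $|u|\le\delta$. Let $X$ consist of the vertices and the chart centroids of all triangles. Let $f\in\mathcal F(X)$.

By property 2, compactness of $\mathbb S^2\setminus U$ and uniform continuity, there is $c_1>0$ such that the following holds for all small $\delta$. On each triangle $T\not\subset U$, either $g+M\succeq c_1g$ throughout or $g-M\succeq c_1g$ throughout.

Inside $T$ we have $He=Hf$, so $He\succeq-H_-f$ and $H(-e)\succeq-H_+f$. Apply (7) with $K=T$, to $e$ in the first case and to $-e$ in the second. This gives
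$$\int_T|e|\le C_1\delta^2c_1^{-1}\,s_f(\operatorname{int}T).$$
Fix $\delta$ so that also $(1+\|\omega\|_\infty)C_1\delta^2c_1^{-1}\le\frac12$. This choice does not depend on $f$. Since $\omega=0$ on $U$, (9) yields
$$\kappa(f)-\kappa(f^*)\ge\tfrac12s_f(\mathbb S^2)+\sum_{T\not\subset U}\int_T|e|.$$

Suppose $\kappa(f)\le\kappa(f^*)$. Then $s_f=0$, and $e=0$ on every $T\not\subset U$. For $T\subset U$, property 3 and $s_f=0$ force $Hf=0$ inside $T$. So $e$ is linear on $T$, and it vanishes at the three vertices. Thus $f=f^*$. □

**Corollary 5.6.**

1. *A teacher $\sum_ia_i^*\sigma(\langle b_i^*,x\rangle)$ on $\mathbb R^3$, with nonzero $a_i^*$ and pairwise non-parallel $b_i^*$, is identified by some finite set if and only if $\langle b_i^*,b_k^*\rangle=0$ whenever $a_i^*a_k^*<0$.*
2. *Let $f^*\in\mathrm{PL}_3$. For almost every invertible matrix $B$, the teacher $x\mapsto f^*(Bx)$ is identified by some finite set if and only if $f^*$ is convex or concave.*

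*Proof:* In part 1, the creases are the great circles perpendicular to the $b_i^*$, with the signs of the $a_i^*$. Any two of them meet, so the stated condition is equivalent to being right-angled.

In part 2, convex and concave functions have creases of only one sign and are right-angled. Suppose that $f^*$ is neither, so $\Gamma_+$ and $\Gamma_-$ are both nonempty. We claim that they meet.

If they do not, the positive jumps satisfy (5) by themselves at every point. Since $\mathbb S^2$ is simply connected, they are the jumps of a nonlinear convex function in $\mathrm{PL}_3$. Each component of $\mathbb S^2\setminus\Gamma_+$ is then the interior of a linear region of that function, and so lies in an open hemisphere. Take a component that meets $\Gamma_-$. In the chart of its hemisphere, the negative creases in this component form a compact union of segments. At an extreme point of their convex hull, (5) fails. This proves the claim.

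At a common point, (5) shows that some positive and some negative crease have linearly independent normals $\nu_+,\nu_-$. After the change of variables their normals are $B^\top\nu_+$ and $B^\top\nu_-$. These are orthogonal only for a null set of $B$. □

**Remark 5.7.**

1. A piecewise linear minimizer of any finite-sample loss plus a positive multiple of $\kappa$ minimizes $\kappa$ given its own values on the sample. So, whatever the labels are, it is right-angled.
2. The proof of $2\Rightarrow3$ uses only that $f$ is continuous and that $Hf$ is a finite measure. With $\kappa$ defined by (2), uniqueness therefore holds among all functions of bounded Hessian–Schatten variation on the sphere. The same is true in the next section.

## 6 Points per sector: sample complexity for convex teachers

By Corollary 5.6, convex and concave teachers are the only ones that stay identifiable after a generic linear change of the inputs. By symmetry we treat convex ones. They include all one-hidden-layer networks with positive output weights.

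A nonlinear convex teacher has the form $f^*(x)=\max_{k\le N}\langle V_k,x\rangle$, where the $V_k$ are the $N\ge2$ vertices of a polytope. Its sectors are $S_k=\{x\in\mathbb S^2:f^*(x)=\langle V_k,x\rangle\}$. Let $q_k=|S_k|/4\pi$.

For independent uniform inputs $x_1,x_2,\dots$, let $n_{\rm hit}$ be the first time at which the interior of every sector has been visited. Let $n_{\rm id}$ be the first time at which the inputs identify $f^*$.

**Theorem 6.1.** *There are absolute constants $\Lambda\in\mathbb N$ and $c_0>0$ such that the following holds for every nonlinear convex $f^*\in\mathrm{PL}_3$.*

1. *If $X$ misses the interior of some sector, then $f^*$ does not minimize $\kappa$ over $\mathcal F(X)$.*
2. *Each sector $S_k$ contains $\Lambda$ patches, each of area $c_0|S_k|$, such that whenever $X$ meets all patches of all sectors,*
$$\kappa(f)\ge\kappa(f^*)+2\int_{\mathbb S^2}|f-f^*|\qquad\text{for all }f\in\mathcal F(X).\tag{10}$$
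3. *For random inputs,*
$$\mathbb E\,n_{\rm hit}\le\mathbb E\,n_{\rm id}\le\frac\Lambda{c_0}\,\mathbb E\,n_{\rm hit},\qquad\mathbb P(n_{\rm id}>n)\le\Lambda\sum_{k=1}^N\exp(-c_0nq_k).$$

*Proof:* Since $\operatorname{tr}Hf=\Delta f+2f$, equation (2) gives
$$\kappa(f)=2\int f+2\mu_f(\mathbb S^2),\qquad\mu_f:=\operatorname{tr}H_-f.\tag{11}$$

For part 1, suppose $X$ misses $\operatorname{int}S_k$. The convex function $\max_{l\ne k}\langle V_l,x\rangle$ equals $f^*$ outside $\operatorname{int}S_k$ and is smaller inside. By (11) it has smaller $\kappa$.

For part 2, fix $\delta\in(0,1]$ with $9C_1\delta^2\le\frac12$, and put $r=\arctan\delta$. In a sector $S$, choose a maximal $r$-separated set of points $z_l$. Their number is bounded by an absolute constant. Let $K_l$ be the intersection of $S$ with the closed cap of radius $r$ about $z_l$. These cells cover $S$. Comparing the areas of caps of radii $r/2$ and $3r/2$ shows that no point lies in more than $9$ of them. Since $S$ is geodesically star-shaped about $z_l$, polar coordinates give
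$$|K_l|\ge\tfrac12(1-\cos r)|S|.$$

In the chart at $z_l$, the cell $K_l$ is convex and lies in $|u|\le\delta$. Let $T_l$ be a triangle of largest area in it, with centroid $o$. By maximality, $K_l\subset o-2(T_l-o)\subset o+4(T_l-o)$. The first inclusion shows that $T_l$ has at least a quarter of the chart area of $K_l$.

Take as patches the four triangles $p+\eta(T_l-p)$, where $p$ is $o$ or a vertex of $T_l$. If $\eta$ is small, any four points chosen one from each patch satisfy the geometric hypotheses of Lemma 5.4 for $K_l$, because $1/3>1/4$ and $4<5$. By affine invariance, $\eta$ can be taken to be an absolute constant. The chart distorts areas by a bounded factor, so each patch has area at least $c_0|S|$. Shrink and repeat patches so that there are exactly $\Lambda$ of them, of area exactly $c_0|S|$.

Let $f\in\mathcal F(X)$ and $e=f-f^*$. Inside $S$ we have $He\succeq-H_-f$, so (7) gives
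$$\int_Se_-\le\sum_lC_1\delta^2\mu_f(\operatorname{int}K_l)\le\tfrac12\mu_f(\operatorname{int}S).$$
Summing over the sectors and using (11),
$$\kappa(f)-\kappa(f^*)=2\int e+2\mu_f(\mathbb S^2)\ge2\int e+4\int e_-=2\int|e|.$$

For part 3, part 1 gives $n_{\rm hit}\le n_{\rm id}$. Fix $i\le\Lambda$. An input falls in the union of the $i$-th patches of the $N$ sectors with probability $c_0$. Given that it does, its sector has law $(q_k)$. So the expected time to visit all the $i$-th patches is $\mathbb E\,n_{\rm hit}/c_0$. By part 2, $n_{\rm id}$ is at most the sum of these $\Lambda$ times. The tail estimate is a union bound over the patches. □

**Remark 6.2.**

1. The smallest identifying set has between $N$ and $\Lambda N$ points. A positive one-hidden-layer teacher with $m_0$ neurons in general position has $N=m_0^2-m_0+2$, so this size is $\Theta(m_0^2)$.
2. Recovery is stable. A small spike of height one has $\kappa\le C_2$ for an absolute constant $C_2$, and arbitrarily small integral. Correcting the training errors of any $f\in\mathrm{PL}_3$ with spikes and applying (10) gives
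$$\kappa(f)+C_2\sum_{x\in X}|f(x)-f^*(x)|\ge\kappa(f^*)+2\int|f-f^*|.$$

The training set built for Theorem 5.2 has points on the creases, which random inputs almost surely miss. For teachers with both signs, such points can be indispensable.

**Proposition 6.3.** *The teacher $f^*(x)=|x_3|-|x_1|-|x_2|$ is right-angled. It does not minimize $\kappa$ over $\mathcal F(X)$ for any finite $X$ that misses the equator $\{x_3=0\}$.*

*Proof:* The positive crease is the equator and the negative creases are meridians, so $f^*$ is right-angled. Let $h=|x_1|+|x_2|$ and $\psi_\varepsilon=\max(|x_3|,\varepsilon h)$, and put $f_\varepsilon=\psi_\varepsilon-h$. For small $\varepsilon$, we have $f_\varepsilon\in\mathcal F(X)$. Since $\psi_\varepsilon$ is convex, (11) gives
$$\kappa(\psi_\varepsilon)-\kappa(|x_3|)=2\int(\varepsilon h-|x_3|)_+=2\varepsilon^2\!\int_0^{2\pi}\!(|\cos t|+|\sin t|)^2dt+o(\varepsilon^2)=(4\pi+8)\varepsilon^2+o(\varepsilon^2).$$
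The creases of $\psi_\varepsilon$ and $h$ share four meridian arcs, each of length $2\arctan\varepsilon$, with jumps $2\varepsilon$ and $2$ respectively. Hence $\kappa(f_\varepsilon)=\kappa(\psi_\varepsilon)+\kappa(h)-32\varepsilon\arctan\varepsilon$. As $\kappa(f^*)=\kappa(|x_3|)+\kappa(h)$,
$$\kappa(f_\varepsilon)-\kappa(f^*)=(4\pi-24)\varepsilon^2+o(\varepsilon^2)<0.\qquad\square$$

## 7 Conclusion

We have determined which teachers are identified by the total gradient jump from finitely many samples, when the student may have any width and depth. All teachers are identifiable for $d=2$, exactly the right-angled ones for $d=3$, and only the linear ones for $d\ge4$. For convex teachers with $d=3$, a constant number of points per sector still suffices, and the random sample complexity is determined up to an absolute constant.

We have not optimized the constants $\Lambda$ and $c_0$, and our results concern exact minimizers rather than training dynamics. We also leave open which right-angled teachers with creases of both signs are identified by random inputs. Proposition 6.3 shows that not all of them are.
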